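# From Sparse to Dense: Exact Sparsity Laws for the Flat Form of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how sparse a deep network is once it has been flattened into a linear model in Kreĭn space. Shilton, Gupta, Rana and Venkatesh state that weight decay at depth $d$ acts on the flat weights as a bridge penalty with exponent $2/d$, so that depth promotes sparsity. We show that depth has the opposite effect. For activations such as erf and every $p<1$, the largest $L_p$ penalty on the weight-decay ball is a $(d-1)$-fold exponential of a power of the width. We find the power and its constant, and show that such towers occur at global minimisers of the training objective. For a fixed network, the effective bridge exponent obeys an exact iterated-logarithm law, with one more logarithm for each layer. Finally, for erf we find the exact asymptotic number of features needed by the best possible flat representation, which also increases with depth.

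## 1 Introduction

Depth and sparsity are often thought to go together. If a vector is written as an elementwise product of $d$ factors, then weight decay on the factors is an $L_{2/d}$ penalty on the product. It is natural to hope that the same holds for nonlinear networks, once they have been written as linear models.

Shilton et al. (2020) provide such a linear model by pushing the weights forward through the Taylor series of each activation. They state that the resulting flat weights have a bounded $L_{2/d}$ penalty, and hence that $O(\epsilon^{-2/d})$ of them exceed $\epsilon$. They conclude that training approaches best-subset regression as the depth grows.

In this paper we ask how far that estimate can be improved, and answer with matching upper and lower bounds. The exponent $2/d$ turns out to play no special role. For a fixed network every positive exponent is valid, while the smallest exponent valid uniformly in the width is $1$. What matters is therefore the constant, which we compute. For three erf layers of width $H$, input dimension $D$ and mean squared Frobenius norm at most $R$, the largest $L_{2/3}$ penalty is
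$$
\exp\exp\Big(\big(3\sqrt{2/\pi}+o(1)\big)RD\sqrt H\Big),\qquad H\to\infty,
$$
however small $R$ is. We also give networks of width one that violate the stated bound.

We finish by allowing an arbitrary fixed feature map. This reduces the number of features enormously, but deeper networks still need more of them.

### 1.1 Notation

We write $\log^{[j]}$ and $\exp^{[j]}$ for $j$-fold iterates, and $\zeta$ for the Riemann zeta function. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ lies between two positive constants. A multi-index $\mathbf i$ is a finitely supported family of nonnegative integers, with $|\mathbf i|=\sum_\tau i_\tau$, $\mathbf i!=\prod_\tau i_\tau!$ and $b^{\mathbf i}=\prod_\tau b_\tau^{i_\tau}$. Constants $c,C>0$ may change from line to line.

## 2 Related Work

The $L_{2/d}$ penalty is established for product parametrisations (Hoff 2017) and for diagonal and convolutional linear networks (Gunasekar et al. 2018). Ongie and Parhi (2026) obtain a $(2/d)$-normed function space for deep ReLU networks. These results do not count the coefficients of a nonlinear network in a fixed feature map.

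The closest analytic result is due to Cohen, DeVore and Schwab (2010). For $p\le1$ they show that $(|\mathbf i|!\,b^{\mathbf i}/\mathbf i!)_{\mathbf i}$ is $p$-summable exactly when $b$ is $p$-summable and $\|b\|_1<1$. We need the sharp size of such sums when they are weighted by Taylor coefficients. Zhang, Lee and Jordan (2016) give iterated-exponential upper bounds on kernel norms of networks. Our towers are also lower bounds, and they occur while the $L_1$ norm stays bounded.

The closest combinatorial result is that of Pach et al. (2013). They show that the logarithm of the number of rooted trees with $n$ vertices and depth $d\ge3$ is asymptotic to $\frac{\pi^2}{6}n/\log^{[d-2]}n$. Theorem 6 is an analogue for labelled trees with factorial weights, and its zeta factor arises as in partition theory (Meinardus 1954). The link between iterated growth and Taylor coefficients behind Theorem 7 is classical (Sato 1963). Width-independent compression of networks is studied by Wang, Wang and Ziyin (2026); our features are fixed before the network is chosen.

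## 3 Preliminaries I: Deep Networks

A network of depth $d$ computes
$$
f(x)=\sigma\big(W_{d-1}\,\sigma(\cdots\sigma(W_0x))\big),\qquad x\in\mathbb R^D .
$$
Layer $q$ has width $H_q$, and $H_{d-1}=1$. The weight-decay ball $\mathcal N(H,R)$ consists of the networks with all $H_q\le H$ and $\frac1d\sum_q\|W_q\|_F^2\le R$.

The activation $\sigma(\xi)=\sum_m a_m\xi^m$ is entire, and we put $\bar\sigma(\xi)=\sum_m|a_m|\xi^m$. We call $\sigma$ *regular* if:

1. The set $P=\{m:a_m\ne0\}$ eventually agrees with an arithmetic progression of step $k$.
2. Along $P$ we have $|a_m|=(\beta+o(1))^m\,m!^{-1/\rho}$, where $\beta>0$ and $1\le\rho<\infty$.

The triple $(k,\rho,\beta)$ is $(2,2,\sqrt2)$ for erf, $(2,1,1)$ for sine and $(1,1,1)$ for the exponential. It is $(2,2,\sqrt2/c)$ for the ReLU surrogate $\frac12\xi(1+\operatorname{erf}(\xi/c))$ of Shilton et al., which includes GELU.

## 4 Preliminaries II: Flat Weights

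Push-forward gives each neuron a countable family of *flat weights*, each multiplying a monomial in $x$. An input coordinate has the single weight $1$. For any other neuron, multiply the family of each neuron in the previous layer by the connecting weight, and concatenate. This gives the *pre-activation family* $b=(b_\tau)$. The neuron's flat weights are then
$$
c_{\mathbf i}=a_{|\mathbf i|}\frac{|\mathbf i|!}{\mathbf i!}\,b^{\mathbf i}. \tag{1}
$$
At the output, this is the total weight vector $\mathbf g_{\rm NN}\odot\mathbf v_{\rm NN}$ of Shilton et al. (We restore the factorial missing from the numerator in their Lemma 2.) We study
$$
z(p)=\sum_\tau|b_\tau|^p,\qquad Z(p)=\sum_{\mathbf i}|c_{\mathbf i}|^p,\qquad n(\epsilon)=\#\{\mathbf i:|c_{\mathbf i}|>\epsilon\}.
$$
These refer to the output unless another neuron is named.

The case $p=1$ is simple, because $Z(1)=\bar\sigma(z(1))$. The vector $\bar h$ listing $Z(1)$ across a layer therefore evolves by $\bar h'=\bar\sigma(|W|\bar h)$. If $a_0=0$, then $\bar\sigma(t)/t$ is increasing, so
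$$
\|\bar h'\|_2\le\bar\sigma\big(\|W\|_F\|\bar h\|_2\big). \tag{2}
$$
In that case every $z(1)$ and $Z(1)$ is bounded on $\mathcal N(H,R)$ by a constant $S$ independent of $H$.

Theorem 8 and Corollary 9 of Shilton et al. state that
$$
Z(2/d)\le\Gamma,\qquad n(\epsilon)\le\Gamma\epsilon^{-2/d},\qquad \Gamma=\tilde H^{d-2}\bar L^dDR. \tag{3}
$$
Here $\tilde H$ is the geometric mean of the widths, and $\bar L$ is the geometric mean of Lipschitz constants of $\bar\sigma$ on finite intervals. We do not use (3).

## 5 Sparsity of the Flat Representation

Throughout this section $\sigma$ is regular, $0<p<1$, and
$$
\gamma=1-p+p/\rho,\qquad \ell=2+2\log(2/p).
$$
Our starting point is that one push-forward exponentiates the penalty, even when the $L_1$ norm is small. All proofs are in the supplementary section.

**Lemma 1.** *Consider a neuron with $z(1)\le S$, and write $z=z(p)$ and $Z=Z(p)$. There are $C,p_0>0$, depending only on $\sigma$ and $S$, such that:*

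*(a) $\log Z\le m_*:=C(\ell\max\{z,1\}/p)^{1/\gamma}$.*

*(b) $\log Z\ge z/16$ whenever $p\le p_0$ and $z\ge C$.*

*(c) For fixed $p$, $\log Z\sim\gamma(\beta^pz)^{1/\gamma}$ as $z\to\infty$, uniformly in $b$.*

By (a) and induction, $Z(p)$ is finite for every network and every $p>0$.

### 5.1 Width Analysis

**Theorem 2.** *Let $a_0=0\ne a_1$, and fix $d\ge3$, $D\ge1$, $R>0$ and $p\in(0,1)$. As $H\to\infty$,*
$$
\log^{[d-1]}\sup_{\mathcal N(H,R)}Z(p)\ \sim\ \left[\Big(\frac{\beta|a_1|dR}{2}\Big)^pD^{1-p/2}H^{1-p}\right]^{1/\gamma}.
$$

By (2) we have $n(\epsilon)\le S/\epsilon$ at every width. No smaller exponent holds uniformly in the width, since it would bound $Z(p)$ for some $p<1$.

One might hope that training avoids the dense part of the ball. A single training point shows otherwise.

**Theorem 3.** *Let $\sigma=\operatorname{erf}$, $D=1$ and $d\ge4$, with all hidden widths equal to $H$. Fix a sufficiently small $\lambda>0$, depending only on $d$. At every global minimiser of*
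$$
\big(f(1)-\tfrac12\big)^2+\frac\lambda d\sum_q\|W_q\|_F^2,
$$
*the entries of each $W_q$ have a common nonzero magnitude. Moreover, as $H\to\infty$,*
$$
\log^{[d-1]}Z(2/d)\asymp H^{(d-3)/(d-1)}.
$$

Here weight decay spreads the signal evenly over all $H^{d-1}$ paths through the network.

### 5.2 Depth Analysis

**Theorem 4.** *Let $d\ge2$ and let all weights be nonzero. As $p\to0$,*
$$
\log^{[d-1]}Z(p)\ \sim\ \psi(p):=\frac{\zeta(D+1)H_0}{k}\left(\frac{\rho}{p\log(1/p)}\right)^D .
$$
*With $W_0$ and $W_1$ fixed, the convergence is uniform in $d$ and in the later layers, under two conditions. The widths, the weights and every $z(1)$ must be bounded by a constant, and the later weights must have magnitude at least $p$.*

The uniformity lets us take $p=2/d$.

**Corollary 5.** *Take the erf network with $D=1$, all widths one, $W_0=W_1=\frac12$, and $W_q=(2d)^{-1/2}$ for $q\ge2$. It lies in $\mathcal N(1,1/d)$ and has $Z(1)<1$, but*
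$$
\log^{[d-1]}Z(2/d)\sim\frac{\pi^2}{12}\,\frac{d}{\log d}\qquad(d\to\infty).
$$
*Both inequalities in (3) fail for large $d$. This remains so if $\bar L$ is measured on intervals containing every argument of $\bar\sigma$ that arises in their derivation.*

The gap in that derivation is its first equality, which replaces $|g_i|^{2/d}$ by $|g_i|$. The remaining steps concern $\sum_i|g_i||v_i|^{2/d}$, which is a different quantity.

### 5.3 Counting the Large Weights

**Theorem 6.** *For a fixed network of depth $d\ge3$ with all weights nonzero, as $\epsilon\to0$,*
$$
\frac{\log n(\epsilon)}{\log(1/\epsilon)}\ \sim\ \frac{\rho D\,\big(\zeta(D+1)H_0/k\big)^{1/D}}{\big(\log^{[d-1]}\frac1\epsilon\big)^{1/D}\ \log^{[d]}\frac1\epsilon}.
$$

The left side is the effective bridge exponent. Its leading term does not depend on the sizes of the weights, so shrinking them does not change it. Each added layer slows its decay by another logarithm. In particular, the count for a deeper network eventually exceeds every fixed power of the count for a shallower one.

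## 6 Optimal Flat Representations

The push-forward feature map repeats each monomial many times, so we should ask whether another map could do better. Let $n^\star(\epsilon)$ be the least dimension of a linear space of functions that approximates every member of $\mathcal N(H,R)$ to within $\epsilon$, uniformly on the unit ball of $\mathbb R^D$.

**Theorem 7.** *Let $\sigma=\operatorname{erf}$, and fix $d,D\ge1$, $R>0$ and $1\le H\le\infty$. As $\epsilon\to0$,*
$$
n^\star(\epsilon)\ \sim\ \frac1{2\,D!}\left(\frac{2\log(1/\epsilon)}{\log^{[d+1]}(1/\epsilon)}\right)^D .
$$

The upper bound comes from merging repeated monomials and truncating by degree. The lower bound shows that no fixed feature map improves even the leading constant. Neither $H$ nor $R$ enters the leading term, while each added layer multiplies it by an unbounded factor.

## 7 Conclusions

We have found sharp sparsity laws for the flat form of a deep network. Weight decay gives width-independent control of the flat weights in $L_1$, and in no $L_p$ with $p<1$. Below $p=1$, each layer adds an exponential to the penalty and a logarithm to the effective bridge exponent. Depth also increases the size of the best possible flat representation. The laws are asymptotic, and Theorems 3 and 7 are proved for erf only. Activations with irregular Taylor coefficients are left open.

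## Supplementary: Details of Proofs

### A single push-forward

**Proof of Lemma 1.** Put $\theta=1-1/\rho\in[0,1)$, so that $\gamma=1-p\theta\ge1/\rho$. Write $t_\tau=|b_\tau|^p$ and $A_m=|a_m|m!$. Regularity gives
$$
A_m=\big((\beta+o(1))(m/e)^\theta\big)^m,\qquad m\in P. \tag{4}
$$
By (1), the part of $Z$ of degree $m$ is $Z_m=A_m^p\sum_{|\mathbf i|=m}t^{\mathbf i}/\mathbf i!^p$. Let $E(y)=\sum_jy^j/j!^p$. Expanding the product shows that, for every $r>0$,
$$
Z_m\le A_m^p\,r^{-m}\prod_\tau E(rt_\tau). \tag{5}
$$
For a lower bound, let $\eta>0$ and $z'=\sum_{t_\tau\le\eta}t_\tau$. Choosing $m$ distinct such indices one at a time gives
$$
Z_m\ge A_m^p\,(z'-m\eta)^m/m!\qquad\text{if }z'\ge m\eta. \tag{6}
$$

We use three estimates for $E$:
$$
E(y)\le\frac1{1-y}\ \ (y<1),\qquad E(y)\le\frac2p\,e^{pe\,y^{1/p}},\qquad \log E(y)\le\ell y+pe\,y^{1/p}. \tag{7}
$$
The first is immediate. The second follows from $y^j/j!^p=e^{-pj}\big((ey^{1/p})^j/j!\big)^p$. The third follows from the first when $y\le\frac12$, and from the second otherwise.

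*(a)* Choose $K\ge1$ with $A_m\le(Km^\theta/e)^m$ for all $m\ge1$. Taking $r=(Km^\theta)^p$ in (5) gives
$$
\log Z_m\le-pm+\sum_\tau\log E\big((Km^\theta|b_\tau|)^p\big)\le-pm+\ell Km^{1-\gamma}z+peKm^\theta S. \tag{8}
$$
If $C$ is large, each of the last two terms is at most $pm/4$ for $m\ge m_*$. Hence
$$
\sum_{m\ge m_*}Z_m\le2/p. \tag{9}
$$
Both terms are nondecreasing in $m$, so $Z_m\le e^{m_*/2}$ for $1\le m<m_*$. Therefore $Z\le|a_0|^p+m_*e^{m_*/2}+2/p\le e^{m_*}$, again for large $C$.

*(b)* For small $p$, every $t_\tau$ is at most $S^p\le2$. Choose $m\in P\cap[z/16,z/8]$. By (4), $A_m^p\ge2^{-m}$. Then (6) with $\eta=2$ gives $Z\ge2^{-m}(6m)^m/m!\ge3^m\ge e^{z/16}$.

*(c)* Put $\mu=(\beta^pz)^{1/\gamma}$, so that $m_*=O(\mu)$, and fix $\delta\in(0,\frac12)$. By (7), $\log E(y)\le y/(1-\delta)+C_\delta y^{1/p}$ for all $y\ge0$. For $1\le m<m_*$, take $r=m/z$ in (5) and note that $r^{1/p}=O(\mu^\theta)=o(\mu)$. Using (4),
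$$
\log Z_m\le\gamma m\log(e\mu/m)+O(\delta\mu)+o(\mu).
$$
The first term is at most $\gamma\mu$. Together with (9), this gives $\log Z\le(\gamma+O(\delta)+o(1))\mu$.

Conversely, choose $m\in P$ with $m=\mu+O(1)$, and put $\eta=\delta z/m$. Then
$$
\frac{z-z'}{z}\le\frac{S\eta^{1-1/p}}{z}=O(\mu^{\theta-1})\to0.
$$
Thus $z'-m\eta\ge(1-2\delta)z$ for large $z$. Now (4) and (6) give $\log Z\ge(\gamma+\log(1-2\delta)-o(1))\mu$. Let $\delta\to0$. ∎

### Width analysis

**Proof of Theorem 2.** By (2), Lemma 1 applies to all neurons with a single $S$. Let $z_1$ be the largest value of $z(p)$ in layer $1$.

We first treat the later layers. Let $\bar z_1$ be an upper bound for $z_1$ with $\bar z_1\ge H^c$. Passing through a weight matrix multiplies the largest $Z(p)$ by at most $CH$. So Lemma 1(a,c) gives upper bounds $\bar z_q$ for $z(p)$ in layer $q$, and $\bar z_d$ for $Z(p)$ at the output, with
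$$
\log\bar z_{q+1}\sim\gamma(\beta^p\bar z_q)^{1/\gamma}.
$$
It follows that $\log\log\bar z_3\sim\gamma^{-1}\log\bar z_2\sim(\beta^p\bar z_1)^{1/\gamma}$. Each further layer adds one logarithm on the left and leaves this leading term unchanged.

Along a path whose weights have magnitude at least $H^{-2}$, Lemma 1(c) gives lower bounds obeying the same recursion. Hence, if $z_1\ge H^c$ is attained at a neuron joined to the output by such a path,
$$
\log^{[d-1]}Z(p)\sim(\beta^pz_1)^{1/\gamma}. \tag{10}
$$

It remains to maximise $z_1$. Let $w_j$ be row $j$ of $W_0$. This neuron has at most $(m+1)^D$ flat weights of degree $m$, each of magnitude at most $|a_m|\|w_j\|_1^m$. Its penalty is therefore
$$
|a_1|^p\sum_i|w_{ji}|^p+O(\|w_j\|_2^{2p}). \tag{11}
$$
For a row $v$ of $W_1$ we have $\sum_j|v_j|\|w_j\|_2\le dR/2$. By Hölder's inequality, the leading terms in (11) contribute at most
$$
z_*=(|a_1|dR/2)^pD^{1-p/2}H^{1-p}
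$$
to $z(p)$. The error terms with $\|w_j\|_2\le\eta$ contribute $O(\eta^pH^{1-p})$. There are at most $dR/\eta^2$ others, each of them bounded. Since $\eta$ is arbitrary, $z_1\le(1+o(1))z_*$ uniformly on the ball. This proves the upper bound.

For the lower bound, define $R'$ by $2R'+(d-2)/H^2=dR$. Let $W_0$ have $H$ rows and all entries $\sqrt{R'/(HD)}$. Let $W_1$ be one row with entries $\sqrt{R'/H}$. Let each later layer be one neuron with weight $1/H$. Then $z_1\sim z_*$, and (10) applies. ∎

**Proof of Theorem 3.** Some network using one neuron per layer has $f(1)=\frac12$. For small $\lambda$, its objective value is at most $\frac1{16}$. Every minimiser therefore satisfies $f(1)\ge\frac14$ and $\sum_q\|W_q\|_F^2\le d/(16\lambda)$. Since $|f(1)|\le a_1^d\prod_q\|W_q\|_F$, each $\|W_q\|_F\asymp1$, uniformly in $H$.

The function $s\mapsto\sigma(\sqrt s)^2$ is strictly increasing and strictly concave, because its derivative $\sigma'(\sqrt s)\sigma(\sqrt s)/\sqrt s$ is positive and strictly decreasing. Let $h_q\neq0$ be the input to layer $q$ when $x=1$. The Jensen and Cauchy–Schwarz inequalities give
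$$
\|h_{q+1}\|_2\le\sqrt{H_q}\ \sigma\big(\|W_q\|_F\|h_q\|_2/\sqrt{H_q}\big).
$$
Equality holds exactly when all rows of $W_q$ are parallel to $h_q$ and have the same length.

The network with the same Frobenius norms and constant positive matrices attains equality at every layer. If the minimiser did not, this network would have a strictly larger output. Shrinking its last layer would then reproduce $f(1)$ with a smaller penalty, which is impossible. So equality holds throughout. By induction on $q$, the entries of $h_q$ have a common magnitude, and so do those of $W_q$.

The entries of $W_0$ are thus of order $H^{-1/2}$, those of $W_1$ are of order $H^{-1}$, and all later ones have magnitude at least $c/H$. By (11), $z_1\asymp H^{1-3p/2}$. Apply (10) with $p=2/d$ and $\gamma=1-1/d$. ∎

### Depth analysis

**Proof of Theorem 4.** Fix a neuron in layer $1$. We first show that its penalty satisfies $\log Z(p)\sim\psi(p)$.

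*Step 1: the pre-activation.* The nonzero $b_\tau$ are indexed by a neuron of layer $0$ and a multi-index $\alpha\in\mathbb N^D$ with $m=|\alpha|\in P$. They satisfy $\log(1/|b_\tau|)=\rho^{-1}m\log m+O(m)$. Hence
$$
\nu(u):=\#\{\tau:e^{-u}\le|b_\tau|<1\}\sim\frac{H_0}{k\,D!}\Big(\frac{\rho u}{\log u}\Big)^D .
$$
Thus $\nu(u/p)/\nu(1/p)\to u^D$. Since $\nu$ vanishes near $0$, we have $\nu(v)\le C(v/\log(2+v))^D$ for all $v>0$. The ratio is therefore at most $Cu^D(1+|\log u|)^D$. By dominated convergence,
$$
B(p):=-\sum_{|b_\tau|<1}\log(1-|b_\tau|^p)=\int_0^\infty\frac{\nu(u/p)}{e^u-1}\,du\sim D!\,\zeta(D+1)\,\nu(1/p)\sim\psi(p).
$$
In the same way, $z(p)\sim D!\,\nu(1/p)\asymp\psi(p)$.

*Step 2: upper bound.* Since $z$ is polynomially bounded in $1/p$ and $\gamma=1-O(p)$, we have $m_*=O(\ell\psi/p)$. Put $\Lambda=Km_*^\theta$, so that $p\Lambda=o(\psi)$. By (8) and (9),
$$
\log Z\le\sum_\tau\log E\big((\Lambda|b_\tau|)^p\big)+o(\psi).
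$$
There are $O(p^{-D/2})$ indices with $|b_\tau|>e^{-1/\sqrt p}$. By the second estimate in (7), they contribute at most $O(p^{-D/2}\ell)+pe\Lambda S=o(\psi)$. The other indices satisfy $\Lambda|b_\tau|\le|b_\tau|^{1-\eta}$, where $\eta=\sqrt p\log\Lambda\to0$. By the first estimate in (7), they contribute at most $B((1-\eta)p)\sim\psi(p)$.

*Step 3: lower bound.* Fix an integer $U\ge1$ and an index $\tau_0$ with $b_{\tau_0}\ne0$. The set $J=\{\tau\ne\tau_0:e^{-U/p}\le|b_\tau|<1\}$ has $O(\psi)$ elements. Take every multi-index supported on $J$ with entries at most $U$. Add to each a bounded number of copies of $\tau_0$, so that its degree $m$ lies in $P$. The resulting multi-indices are distinct.

Since $m=O(\psi)$, we have $|a_m|^p\ge e^{-O(p\psi\log\psi)}=e^{-o(\psi)}$. Multinomial coefficients are at least $1$, so
$$
\log Z\ge\sum_{\tau\in J}\log\sum_{j=0}^U|b_\tau|^{pj}-o(\psi)=\nu(1/p)\int_0^U\log\Big(\sum_{j=0}^Ue^{-ju}\Big)\,d(u^D)-o(\psi).
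$$
As $U\to\infty$, the integral increases to $D!\,\zeta(D+1)$. This proves the claim for layer $1$.

*Step 4: later layers.* Let $Z_q^-$ and $Z_q^+$ be the smallest and largest penalties in layer $q$, and fix $\delta\in(0,\frac12)$. For small $p$, every later weight satisfies $\frac12\le|w|^p\le2$. Each neuron in layer $q+1$ then has $Z_q^-/2\le z\le CZ_q^+$. If $p$ is small and $Z_q^-\ge e^{1/\sqrt p}$, Lemma 1(a,b) gives
$$
(1-\delta)\log Z_{q+1}^-\ge(Z_q^-)^{1-\delta},\qquad(1+\delta)\log Z_{q+1}^+\le(Z_q^+)^{1+\delta}.
$$
The condition on $Z_q^-$ holds for $q=1$ and is preserved. The required smallness of $p$ does not depend on $q$. Iterating,
$$
\exp^{[d-2]}\big((Z_1^-)^{1-\delta}\big)\le Z(p)\le\exp^{[d-2]}\big((Z_1^+)^{1+\delta}\big).
$$
Take $d-1$ logarithms and let $\delta\to0$. ∎

**Proof of Corollary 5.** The squared weights sum to at most $1$. Since $\bar\sigma(\frac12)<1$, every neuron has $z(1)\le\frac12$ and $Z(1)<1$. For large $d$, Theorem 4 applies at both $p=2/d$ and $p=4/d$, with $\psi(p)=\frac{\pi^2}{6p\log(1/p)}$. This gives the stated asymptotic.

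For erf, both $\bar\sigma(t)$ and $\bar\sigma'(t)$ are at most $e^{t^2+1}$. Put $M_0=4$ and $M_{q+1}=e^{M_q^2+1}$. On $\mathcal N(1,1/d)$, the dimension, the widths and the weight magnitudes are all at most $1$. The nested expressions behind (3) therefore evaluate $\bar\sigma$ in layer $q$ only on $[0,M_q]$. Since $M_{q+1}^3\le\exp(M_q^3)$,
$$
\Gamma\le M_1\cdots M_d\le M_d^3\le\exp^{[d-1]}(e^{64}).
$$
As $\psi(2/d)\to\infty$, the first inequality in (3) fails. The second, whose stated range of $\epsilon$ here includes $(0,1]$, would give
$$
Z(4/d)=\frac4d\int_0^1\epsilon^{4/d-1}n(\epsilon)\,d\epsilon\le2\Gamma.
$$
This fails because $\psi(4/d)\to\infty$. ∎

### Counting the large weights

**Proof of Theorem 6.** Put $u=\log(1/\epsilon)$ and $T=\log^{[d-2]}u$. Let $p_\epsilon$ be the small solution of $\psi(p)=T$. It is asymptotic to the right side of the theorem, and $p_\epsilon=u^{-o(1)}$. Fix $\delta\in(0,1)$.

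For the upper bound, take $p=(1+\delta)p_\epsilon$. Theorem 4 gives $\log Z(p)\le u^{1-c}$. Since $n(\epsilon)\le Z(p)\epsilon^{-p}$, we obtain $\log n(\epsilon)\le(1+\delta+o(1))p_\epsilon u$.

For the lower bound, take $p=(1-\delta)p_\epsilon$, and let $b$ be the pre-activation family of the output. Theorem 4, applied to each neuron of the last hidden layer, gives
$$
z(p)\ge u^{1+c},\qquad\log z(p/2)\le\exp^{[d-3]}(CT)=u^{o(1)}.
$$
Set $V=\lceil(2/p)\log z(p/2)\rceil=u^{o(1)}$. The indices with $|b_\tau|<e^{-V}$ contribute at most $e^{-pV/2}z(p/2)\le1$ to $z(p)$.

Group the remaining indices by the least integer $v\ge1$ with $|b_\tau|\ge e^{-v}$. For small $p$, each index in group $v$ contributes at most $3e^{-pv}$. Some group $J$, with $v\le V$, therefore has
$$
|J|\ge\frac{z(p)-1}{3V}\,e^{pv}\ge u\,e^{pv}.
$$
Since $|J|e^{-v}\le z(1)$, we also have $v\to\infty$.

By (4), $A_m\ge e^{-Cm}$ for large $m\in P$. Let $m$ be the largest element of $P$ with $m(v+C)<u$. Then $m\le u$ and $mv\sim u$. By (1), each $m$-element subset of $J$ gives a flat weight of magnitude at least $A_me^{-mv}>\epsilon$. Hence
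$$
n(\epsilon)\ge\binom{|J|}{m}\ge(|J|/m)^m\ge e^{pvm}=e^{(1-\delta-o(1))p_\epsilon u}.
$$
Let $\delta\to0$. ∎

### Optimal flat representations

**Proof of Theorem 7.** Put $\omega(m)=\frac m2\log^{[d]}m$. The solution of $\omega(m_0)=\log(1/\epsilon)$ satisfies $m_0\sim2\log(1/\epsilon)/\log^{[d+1]}(1/\epsilon)$. The number of monomials of odd degree at most $m$ is asymptotic to $m^D/(2D!)$. So it suffices to compare $n^\star(\epsilon)$ with this number at $m=(1\pm\delta)m_0$.

*Upper bound.* Let $\|x\|_2\le1$, and let $\xi\in\mathbb C$ with $|\xi|=r\ge1$. The argument for (2) bounds $|f(\xi x)|$ by the $d$-fold iterate of $t\mapsto\bar\sigma(\sqrt{dR}\,t)$ at $r$. This is at most $\exp^{[d]}(Cr^2)$, whatever the widths.

Choose $Cr^2=\log^{[d-1]}m$. By Cauchy's estimate, for large $m$ the Taylor polynomial of degree $m$ has error at most
$$
e^mr^{-m}=e^{-(1-o(1))\omega(m)}. \tag{12}
$$
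It contains only odd degrees, because $f$ is odd. For $m=\lceil(1+\delta)m_0\rceil$, the error is below $\epsilon$.

*Lower bound.* Let $F=\sum_mF_m\xi^m$ be the $d$-fold iterate of $\xi\mapsto\operatorname{erf}(\sqrt R\,\xi)$. The ball contains $x\mapsto F(w\cdot x)$ for every $\|w\|_2\le1$. Since $\sigma(i\xi)=i\bar\sigma(\xi)$, the numbers $|F_m|$ are the coefficients of the same iterate of $\bar\sigma$. They are positive for all odd $m$. We claim that
$$
|F_m|\ge e^{-(1+o(1))\omega(m)}\qquad(m\text{ odd}). \tag{13}
$$
For $d=1$ this is regularity. For $d>1$, let $G$ be the iterate of depth $d-1$. Choose an odd $l\sim\log m$ and write $m=jl+s$ with $0\le s<l$. Then $j+s$ is odd, and a single term of the expansion gives
$$
|F_m|\ge|a_{j+s}|\,R^{(j+s)/2}\,|G_l|^j\,|G_1|^s.
$$
By induction, $|G_l|^j\ge e^{-(1+o(1))\omega(m)}$. The other factors are $e^{-O(m)}$, and $m=o(\omega(m))$. This proves (13).

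We next use a standard fact. Every coefficient of a polynomial $Q$ of degree at most $m$ is bounded by $C^m\sup_{\|w\|_2\le1}|Q(w)|$, where $C$ depends only on $D$. It follows by expanding $Q$ in Chebyshev polynomials on an inscribed cube. By finite-dimensional duality, on polynomials of degree at most $2m$, the coefficient of $w^\alpha$ is a linear combination of point evaluations with total absolute weight at most $C^{2m}$.

Let $\mathcal V$ be an approximating space and take $m=\lfloor(1-\delta)m_0\rfloor$. For each $\alpha$ with $|\alpha|\le m$ odd, apply this combination to $w\mapsto F(w\cdot x)$. By (12), the result is
$$
F_{|\alpha|}\frac{|\alpha|!}{\alpha!}x^\alpha+O\big(C^{2m}e^{-(2-o(1))\omega(m)}\big),
$$
uniformly in $x$. It also lies within $C^{2m}\epsilon$ of $\mathcal V$. Dividing by the coefficient and using (13), we find $g_\alpha\in\mathcal V$ with $\|x^\alpha-g_\alpha\|_\infty\le e^{-c\,\omega(m)}$.

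Suppose the $g_\alpha$ were linearly dependent, and normalise a dependence so that its largest coefficient is $1$. The same combination of the monomials $x^\alpha$ would have supremum at most $(m+1)^De^{-c\,\omega(m)}<C^{-m}$. This contradicts the coefficient bound. Hence $\dim\mathcal V\ge(1-o(1))m^D/(2D!)$, and letting $\delta\to0$ completes the proof. ∎
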